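# Cost Tails of Efficient Product Certification: Exact Exponents and a Transition at Three Tickets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skiredj, Skiredj and El Fallah Seghrouchni showed that a partially identified product of $r$ centered Bernoulli means can be certified at cancellation with expected cost $(1+o(1))L/D$. Here $e^{-L}$ is the risk and $D$ is an inverse-KL information. We determine how far this guarantee extends to the probability of overspending. The dimension and prices are fixed, $L\to\infty$, and the effective precision $g$ tends to zero with $\log\log(1/g)=o(L)$.

Let $r\ge3$ and fix $t$ above a threshold $t_r$. At the fully fair vector, every honest auditor with optimal expected cost at cancellation spends more than $tL/D$ with probability at least $\exp\{-LI_r(t)-o(L)\}$. The exponent $I_r$ is explicit and grows only like $(r-1)t^{r/(2r-2)}$. A pilot-free index rule attains it and has optimal expected cost. If $r=2$ or $t\le12.34$, the exponent of this rule is $(\sqrt t-1)^2$, which no auditor restricted to the answer zero can beat. Efficient policies that freeze their allocation after a negligible pilot, including the published one, have exponent zero at the fully fair vector. For zero certificates at that vector, we also find the trade-off between expected cost and tail exponent up to constants.

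## 1. Introduction

An audit is usually run against a budget, so the chance of exhausting that budget matters along with the average cost. Skiredj, Skiredj and El Fallah Seghrouchni (2026), cited below as SSE, settle the average for a target driven by a product of $r$ signed means. Each factor is sampled by buying a priced ticket. When the product vanishes, their Theorem 10.4 attains the optimal expected cost $L/D$ in a joint confidence–precision limit. We ask how unlikely a cost of $tL/D$ can be made without giving up that optimum.

The obstacle is that an efficient auditor must trust its data. If one factor looks fair and the others look biased, efficiency forces it to spend almost everything on the first. It then buys too few observations of the others to discover that their bias was noise. For zero certificates with two factors, this loses nothing in the tail exponent. With three or more it changes the exponent's order of growth.

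All results hold in the joint limit of SSE, with $r$, the prices and $t>1$ fixed. Put

$$
H_i(t)=\frac{i\,(t^{r/(2i)}-1)^2}{i+(r-i)\,t^{r/(2i)}},\qquad I_r(t)=\min_{1\le i\le r}H_i(t).\tag{1}
$$

The last term is $H_r(t)=(\sqrt t-1)^2$. For $r\ge3$ it ceases to be the minimum beyond a finite threshold $t_r$, with $t_3=23.2\ldots$.

Our first result is the lower bound. For $r\ge3$ and $t>t_r$, no honest auditor that is efficient at cancellation has tail exponent above $I_r(t)$ at the fully fair vector, whatever answers it returns. The second result is a rule that attains $I_r(t)$ for all $t>1$ at once. Among efficient auditors returning only zero, it is also optimal at every other fixed local parameter with $|P|<g$. For instance, it finishes within $(4+o(1))L/D$ with probability $1-e^{-L}$. No constant multiple gives that guarantee for the calibrated policy of SSE. The third result quantifies the tail improvement available to zero certificates when expected cost may exceed the optimum by a factor $1+\kappa$.

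**Guide to the paper.** Section 2 sets up the model, and Section 3 solves the variational problem behind (1). Section 4 proves the lower bounds. Section 5 gives the matching rule, and Section 6 treats approximate efficiency. Two standard probability estimates are proved in the appendix.

**Closest earlier work.** The model, benchmark and optimal weights are due to SSE. We also borrow their sign flip at a fair coordinate and their capped likelihood argument. General first-order theory goes back to Chernoff (1959) and includes Garivier and Kaufmann (2016), Degenne and Koolen (2019), Poiani et al. (2026), and Degenne and Serré (2026). Its optimality statements concern expected cost.

The idea that optimality in expectation at one parameter forces a heavy tail at another is that of Fan and Glynn (2021), who develop it for bandit regret. Komiyama et al. (2022) and Degenne (2023) use related changes of measure for fixed-budget identification. Li and Wan (2026) show that tracking the optimal allocation gives error exponent zero in normal ranking and selection with unknown variances. They restore a positive exponent by uniform exploration. Balagopalan et al. (2025) obtain exponential stopping tails for best-arm identification, up to logarithmic factors. What is new here is an exact, nonzero tail exponent under exact first-order efficiency for the product problem, together with its transition and an attaining rule.

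Three ingredients are classical. The curve $(\sqrt t-1)^2$ is the Gaussian trade-off between two error exponents (see Blahut, 1974). Our index resembles the triangular boundary of Anderson (1960). The time-uniform threshold uses stitching, as in Howard et al. (2021).

## 2. Experiment, benchmark, and tail exponent

### 2.1 Model and joint limit

Fix $r\ge2$, $0\le\rho<1/2$ and prices $c_j$, in a currency with $\min_jc_j=1$. A query to ticket $j$ costs $c_j$ and returns a fresh sign with mean $x_j$. With $P=\prod_jx_j$, the target is $F=\eta P+\omega$. The gate parameters $\eta\in[\rho,1-\rho]$ and $\omega\in[-\rho,\rho]$ do not affect the observations.

An auditor queries adaptively, may randomize, and returns $\widehat F$ at a stopping time $\tau$. Nontermination has infinite cost. The auditor is *honest* if
$$
\mathbb P(\tau<\infty,\ |\widehat F-F|>\varepsilon)\le\delta=e^{-L}
$$
for all means and gates. A *zero certifier* is an honest auditor whose only possible output is zero.

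Put $g=(\varepsilon-\rho)/(1-\rho)$. If $|P|\le g$, zero is accurate for every gate. If $P>g$, the target $\rho+(1-\rho)P$ makes every nonpositive output wrong. Symmetrically, if $P<-g$, one gate makes every nonnegative output wrong.

We consider families of auditors indexed by $L$, in the regime

$$
L\to\infty,\qquad g=g_L\to0,\qquad \log\log(1/g)=o(L).\tag{2}
$$

### 2.2 Local coordinates

Define $h>0$ by $h^r\prod_j\sqrt{c_j}=g$, and write $x_j=\sqrt{c_j}\,h\mu_j$. Then $P=g\,\Pi(\mu)$, where $\Pi(\mu)=\prod_j\mu_j$. After $n_j$ queries to ticket $j$, the cost is $C=\sum_jc_jn_j$. The normalized expenditures are
$$
N_j=\frac{c_jn_jh^2}{2L},\qquad N=\sum_jN_j.
$$
A superscript $\tau$ denotes the value at return. Absolute values, inequalities and addition of scalars act on vectors coordinatewise.

An *array* is a sequence $\mu=\mu_L$ with all $|x_j|<1$. It is *regular* if $\limsup|\Pi(\mu)|<1$, and a *cancellation array* if $\Pi(\mu)=0$. It is *constant* if it does not depend on $L$, so that all means are $O(g^{1/r})$. The *fully fair vector* is $\mu=0$.

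For $|\Pi(\mu)|<1$, let $u=u(\mu)\in(0,1]$ solve
$$
\Pi(|\mu|+u)=1,\qquad\text{and put}\qquad T=\frac{2L}{h^2u^2}.
$$
Thus $C/T=u^2N$.

Write $\mathrm{kl}_\pm(m,v)$ for the relative entropy between signs with means $m$ and $v$. The information $D$ of SSE (Theorem 4.1) solves $\prod_jv_j(D)=g$, where $v_j(D)>|x_j|$ satisfies $\mathrm{kl}_\pm(|x_j|,v_j(D))=c_jD$. The next lemma identifies $T$ with their benchmark.

**Lemma 2.1 (The benchmark).** *Let $|\Pi(\mu)|\le1-\gamma$ for a fixed $\gamma>0$, and put $a=\min_j|\mu_j|$.*

1. *We have $u\ge(\gamma/r)(a+u)$, $T\to\infty$ and $\log\log T=o(L)$.*
2. *Along a subsequence on which $x$ converges, let $\iota$ be the indicator vector of the coordinates with $x_j\to0$. For every fixed $\xi>0$, eventually $\Pi(|\mu|+(1+\xi)u\iota)>1$.*
3. *We have $L/D\sim T$.*

*Proof.* The first inequality follows from
$$
1-\gamma\ge\prod_j\Big(1-\frac{u}{|\mu_j|+u}\Big)\ge1-\frac{ru}{a+u}.
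$$
Since $|\mu_j|+u\le2/h$, we also have $\gamma\le\Pi(|\mu|+u)-\Pi(|\mu|)\le ru(2/h)^{r-1}$. With (2), this proves part 1.

For part 2, compare each factor with $|\mu_j|+u$. Where $\iota_j=0$, the ratio tends to one because $|\mu_j|\to\infty$. Elsewhere it is at least one. The smallest coordinate has $a\le1$, so it eventually has $\iota_j=1$ and ratio at least $1+\xi\gamma/r$.

Pinsker's inequality gives $v_j(D)\le|x_j|+\sqrt{2c_jD}$, so $D\ge h^2u^2/2$. Also $\mathrm{kl}_\pm(m,v)\sim(v-m)^2/2$ as $m,v\to0$. Part 2 therefore gives $D\le(1+2\xi)^2h^2u^2/2$ eventually along each such subsequence. ∎

A family is *$\kappa$-efficient* at an array if $\limsup\mathbb E_\mu C^\tau/T\le1+\kappa$. It is *efficient* if this holds with $\kappa=0$. In particular, the conclusion of SSE's Theorem 10.4 implies efficiency at every constant cancellation array. The quantity we study is

$$
E_L(\mu,t)=-\frac1L\log\mathbb P_\mu(C^\tau>tT),\qquad t>1.
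$$

### 2.3 A worked example and the scope of the results

Take three tickets and $t=100$. At $y=(0,3.06\ldots,3.06\ldots)$ we have $u(y)=1/10$, so the optimal normalized cost is $100$. The optimal design there gives 94% of the expenditure to the first ticket. Under that design, fair tickets imitate $y$ with probability about $e^{-55.8L}$. This is the value $H_2(100)$ in (1). Equal spending would have exponent $H_3(100)=81$ at the fully fair vector, but it is inefficient at $y$.

Throughout, $t$ is fixed before $L\to\infty$. Statements about large $t$ describe the limiting exponent. They do not describe the far tail at a fixed risk. The letters $k$ and $K$ denote positive constants that do not depend on $L$.

## 3. The explicit tail exponent

For $z>0$, define
$$
\Phi(z;b)=\frac{\sum_j(z_j-b_j)^2/z_j}{\sum_j1/z_j}.
$$
For $|\Pi(\mu)|<1$ and $t>1$, put $s=u(\mu)/\sqrt t$ and

$$
I(\mu,t)=s^{-2}\min\{\Phi(z;|\mu|+s):\ z\ge s,\ \Pi(z)=1\}.\tag{3}
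$$

The vector $y=z-s$ ranges over the nonnegative parameters whose benchmark is $t$ times that of $\mu$. Its optimal cost weights are proportional to $1/z_j$. Thus (3) is the least information needed to imitate such a parameter under that parameter's own design. The feasible set is compact. Taking limits of minimizers shows that $I$ is lower semicontinuous.

Let $t_*=12.340\ldots$ be the root above one of $\sqrt t-1=\log t$.

**Theorem 3.1 (Formula and transition).**

1. *The value in (3) is unchanged if $\Pi(z)=1$ is relaxed to $\Pi(z)\ge1$.*
2. *We have $I(\mu,t)\le(\sqrt t-1)^2$, with equality if $r=2$ or $t\le t_*$.*
3. *We have $I(0,t)=I_r(t)$.*
4. *For $r\ge3$ there is $t_r\in[t_*,\infty)$ such that $I_r(t)<(\sqrt t-1)^2$ exactly when $t>t_r$. As $t\to\infty$, $I_r(t)\sim(r-1)t^{r/(2r-2)}$. Moreover $t_3=\vartheta^4$, where $\vartheta^3=3\vartheta+4$, and $t_r\to t_*$ as $r\to\infty$.*

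*Proof.* Assume $\mu\ge0$ and write $b=\mu+s$. For $\phi\ge0$, the sign of $\Phi(z;b)-\phi$ is the sign of

$$
\sum_j\Big(z_j-2b_j+\frac{b_j^2-\phi}{z_j}\Big).\tag{4}
$$

**Relaxing the constraint.** Let $z\ge s$ have $\Pi(z)\ge1$, and take $\phi=\Phi(z;b)$. The $j$th term of (4) is nondecreasing on $z_j\ge b_j$. Continuously lower each coordinate exceeding $b_j$ to $b_j$. This preserves $z\ge s$ and $\Phi\le\phi$. The final product is at most $\Pi(b)<1$, so the path meets $\Pi(z)=1$.

**The Gaussian curve.** Put $v=\mu+u$, $\Delta=u-s$ and $\zeta_j=z_j/v_j$. Then $\Pi(\zeta)=1$ and $\Delta^2/s^2=(\sqrt t-1)^2$. The choice $z=v$ gives $\Phi=\Delta^2$. Since $z_j-b_j=v_j(\zeta_j-1)+\Delta$, the inequality $\Phi\ge\Delta^2$ is equivalent to

$$
\sum_j\frac{v_j(\zeta_j-1)^2+2\Delta(\zeta_j-1)}{\zeta_j}\ge0.\tag{5}
$$

Because $v_j\ge\Delta$, each term is at least $\Delta(\zeta_j-1/\zeta_j)$. For $r=2$ these two bounds sum to zero.

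For general $r$, it suffices that each term be at least $2\Delta\log\zeta_j$. This holds if $v_j\ge\Delta\psi(\zeta_j)$, where
$$
\psi(\zeta)=\frac{2(\zeta\log\zeta-\zeta+1)}{(\zeta-1)^2}=2\int_0^1\frac{1-p}{1-p+p\zeta}\,dp.
$$
The integral shows that $\psi$ decreases and $\zeta\psi(\zeta)$ increases. Since $\zeta_j\ge s/v_j$ and $v_j\ge u$,
$$
\psi(\zeta_j)\le\psi(s/v_j)\le(v_j/u)\,\psi(s/u).
$$
It is therefore enough that $(1-s/u)\psi(s/u)\le1$. This rearranges to $\sqrt t-1\le\log t$, which holds for $1<t\le t_*$.

**The fully fair vector.** Let $\mu=0$ and let $\phi$ be the minimum of $\Phi$. Then (4) is nonnegative on the feasible set and vanishes exactly at minimizers. Choose a minimizer with as many coordinates equal to $s$ as possible.

Suppose $z_1,z_2>s$, and vary them while holding $p=z_1z_2$ fixed. Up to a constant, they contribute
$$
(z_1+z_2)\{1+(s^2-\phi)/p\}
$$
to (4). If the braces were nonpositive, we could separate the two coordinates until one reached $s$, contradicting our choice. So the braces are positive, and minimality gives $z_1=z_2$.

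Hence $r-i$ coordinates equal $s$ and the other $i\ge1$ equal $s\,t^{r/(2i)}$. Every such vector is feasible, and substitution in (3) gives $H_i(t)$.

**The transition.** At $\mu=0$ we have $v_j=1$, $\zeta=z$ and $\sum_j(1-1/z_j)\le0$. Increasing $t$ increases $\Delta$ and enlarges the feasible set, so a violation of (5) persists. For $i<r$,
$$
H_i(t)\sim\frac{i}{r-i}\,t^{r/(2i)}\qquad(t\to\infty).
$$
These facts and the continuity of (1) give the threshold $t_r$ and the growth rate.

For $r=3$, one has $H_1>H_3$ for all $t>1$. With $t=\vartheta^4$, the inequality $H_2<H_3$ reduces to $\vartheta^3>3\vartheta+4$. Finally, for fixed $t$ and $r\to\infty$,
$$
\log\frac{H_{r-1}(t)}{H_r(t)}=\frac{\sqrt t}{r-1}\Big(\frac{\log t}{\sqrt t-1}-1\Big)+O(r^{-2}).
$$
This is eventually negative whenever $t>t_*$. ∎

## 4. Lower bounds: efficiency determines the allocation

An honest auditor must gather enough information against every bad alternative. Within the optimal budget, only one allocation does so.

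**Lemma 4.1 (Information needed to return).** *Fix $y,q\in[0,\infty)^r$ with $\Pi(y)<1<\Pi(q)$, and fix $B<\infty$ and $0\le a<1$. Consider an honest family. Assume that it consists of zero certifiers or that $\Pi(y)=0$. Then, for some $k>0$ and all large $L$,*
$$
\mathbb P_y\Big(N^\tau\le B,\ \sum_jN_j^\tau(q_j-y_j)^2\le a\Big)\le e^{-kL}.
$$

*Proof.* The part of the event with $\widehat F\le0$ has probability at most $e^{-L}$ under $q$. Apply Lemma A.1 with $\xi=(1-a)/2$. This finishes the proof for zero certifiers.

Otherwise, choose $j$ with $y_j=0$ and reverse the sign of $q_j$. The quadratic form is unchanged and the product is now below $-1$. The same argument then bounds the part with $\widehat F>0$. ∎

**Lemma 4.2 (Forced allocation).** *Fix $y\ge0$ with $\Pi(y)<1$. Put $u=u(y)$, $z=y+u$ and $w_j^*=z_j^{-1}/\sum_iz_i^{-1}$. Consider an honest family that is efficient at $y$. Assume that it consists of zero certifiers or that $\Pi(y)=0$. Then every open neighborhood $V$ of $w^*/u^2$ satisfies*
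$$
\liminf_{L\to\infty}\mathbb P_y\{(N_1^\tau,\ldots,N_r^\tau)\in V\}>0.
$$

*Proof.* For $q\ge0$ with $\Pi(q)>1$ and $0<\xi<1$, consider the compact set
$$
\Big\{n\ge0:\ \sum_jn_j\le(1+\xi)u^{-2},\ \sum_jn_j(q_j-y_j)^2\ge1-\xi\Big\}.
$$
Suppose $n$ belongs to all these sets. Then $\sum_jn_j\le u^{-2}$, and the quadratic form is at least one on the positive surface $\Pi(q)=1$. At $q=z$ it equals $u^2\sum_jn_j\le1$. So $z$ minimizes it on that surface, and $\sum_jn_j=u^{-2}$. The Lagrange condition says that $n_jz_j$ is constant, whence $n=w^*/u^2$.

By compactness, finitely many of the sets have intersection inside $V$. Let $\xi$ be the smallest of their parameters. By efficiency and Markov's inequality, the budget constraints hold with probability at least $\xi/(1+\xi)-o(1)$. By Lemma 4.1, imposing the finitely many information constraints removes only probability $o(1)$. ∎

**Theorem 4.3 (Limits on the cost tail).** *Assume (2) and fix $t>1$.*

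1. *Every honest family that is efficient at all constant cancellation arrays satisfies*
$$\limsup E_L(0,t)\le\min_{1\le i\le r-1}H_i(t).$$
2. *Every family of zero certifiers that is efficient at all constant regular arrays satisfies $\limsup E_L(\mu,t)\le I(\mu,t)$ at each of them.*
3. *Every family of zero certifiers satisfies $\limsup E_L(\mu,t)\le(\sqrt t-1)^2$ along every regular array.*

*Proof.* For zero certifiers, relabeling the signs of the tickets lets us assume $\mu\ge0$.

**Imitating a harder parameter.** Let $\mu$ be constant and $s=u(\mu)/\sqrt t$. Suppose Lemma 4.2 applies at some $y$ with $u(y)=s'<s$. Fix $\xi>0$. On a sufficiently small neighborhood $V$ from that lemma, $N^\tau>s^{-2}$ and
$$
\sum_jN_j^\tau(y_j-\mu_j)^2\le s'^{-2}\Phi(y+s';\mu+s')+\xi.
$$
Lemma A.1 transfers this event from $y$ to $\mu$. Letting $\xi\downarrow0$ gives

$$
\limsup E_L(\mu,t)\le s'^{-2}\Phi(y+s';\mu+s').\tag{6}
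$$

For part 1, take $t'>t$ and $s'=t'^{-1/2}$. Let $y$ have $r-i\ge1$ zero coordinates and $i$ coordinates equal to $s'(t'^{r/(2i)}-1)$. This is a cancellation vector with $u(y)=s'$. The right side of (6) is $H_i(t')$. Let $t'\downarrow t$.

For part 2, take $y=z-s'$, where $z$ minimizes (3), and let $s'\uparrow s$.

**The bound without efficiency.** It suffices to treat subsequences as in Lemma 2.1(2). For small fixed $\xi>0$, set
$$
q=\mu+(1+\xi)u\iota,\qquad y=\mu+(1-t^{-1/2}+2\xi)u\iota.
$$
Eventually $\Pi(q)>1$, so the auditor returns under $q$ with probability at most $e^{-L}$. Cap the experiment at $u^2N\le t$. The quantity $Q$ of Lemma A.1 between $y$ and $q$ is at most $t(t^{-1/2}-\xi)^2<1$. Hence $\mathbb P_y(u^2N^\tau>t)\to1$.

This event is determined by the capped experiment. Between $y$ and $\mu$ we have $Q\le t(1-t^{-1/2}+2\xi)^2$. Apply Lemma A.1 again and let $\xi\downarrow0$. ∎

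Pilot-based policies fall short of these limits. Say that a family has a *frozen pilot* if there are a stopping time $\pi\le\tau$ and cost weights $w$, determined at $\pi$, with two properties:

- The normalized pilot cost $N^\pi$ tends to zero in probability at every constant cancellation array.
- At return, the cost incurred after $\pi$ is divided in proportions $w$, up to a uniformly bounded rounding error.

The calibrated policy of SSE has this form. The first property is part of their Theorem 10.4, and the second follows from their checkpoint calendar.

**Proposition 4.4 (Frozen pilots have exponent zero).** *Assume (2). If an honest family has a frozen pilot and is efficient at all constant cancellation arrays, then $E_L(0,t)\to0$ for every fixed $t>1$.*

*Proof.* Choose $y=(0,Z,\ldots,Z)$ with $Z$ so large that $u=u(y)<1/(4rt)$. Take $z$ and $w^*$ from Lemma 4.2 and put $q_j=\sqrt{2z_j}$. Then $\Pi(q)>1$. Since $z_1=u$,
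$$
\sum_jw_j^*q_j^2=\frac{2r}{\sum_jz_j^{-1}}\le2ru<\frac1{2t}.
$$
Let $A$ be the event that $N^\pi\le\xi$ and $\sum_jw_jq_j^2<1/(2t)$. Lemma 4.2 and the two frozen-pilot properties give $\liminf\mathbb P_y(A)>0$ for each fixed $\xi>0$. The event is determined by the pilot, so Lemma A.1 gives $\mathbb P_0(A)\ge e^{-(Z^2+2)\xi L}$ eventually.

For small $\xi$ and large $L$, on $A\cap\{N^\tau\le t\}$ we have $\sum_jN_j^\tau q_j^2\le3/4$. Lemma 4.1, applied at the fully fair vector, bounds the probability of this intersection by $e^{-kL}$. Here $k$ does not depend on $\xi$. Thus
$$
\mathbb P_0(N^\tau>t)\ge e^{-(Z^2+2)\xi L}-e^{-kL}.
$$
Since $\xi$ can be arbitrarily small, the claim follows. ∎

## 5. A pilot-free rule attains the exponent

In Lemma 4.2, the optimal allocation makes $N_j(y_j+u)$ the same for all tickets. The following rule maintains an empirical version of this identity on every sample path.

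Let $S_j(n)$ be the sum of the first $n$ signs from ticket $j$. Put
$$
X_j(n)=\frac{\sqrt{c_j}\,h}{2L}S_j(n),\qquad M_j=\max_{n\le n_j}|X_j(n)|.
$$
The drift of $X_j(n_j)$ is $\mu_jN_j$. At total cost $C\ge1$, define
$$
\beta(C)=e^{1/L}\{L+\log(r+2)+2\log(2+L\log C)\},\qquad s=s(C)=\frac1h\sqrt{\frac{2\beta(C)}C}.
$$
In this section $s$ denotes this running radius. It satisfies $s^2N=\beta(C)/L\ge1$. The indices and their mean are
$$
J_j=M_j+sN_j,\qquad \lambda=\frac1r\sum_jJ_j,
$$
with all indices initially zero.

**The balancing rule.** Query a ticket with the smallest index. After each query, return zero if

$$
\lambda^r\le\prod_jN_j.\tag{7}
$$

The rule solves no optimization problem and does not depend on $t$.

**Theorem 5.1 (Optimal mean and optimal tail).** *The balancing rule is a zero certifier with risk at most $\delta/(r+2)$. Under (2), it has the following properties for every fixed $t>1$.*

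1. *It is efficient at every regular array.*
2. *At every constant regular array, $E_L(\mu,t)\to I(\mu,t)$.*
3. *If $r=2$ or $t\le t_*$, then $E_L(\mu,t)\to(\sqrt t-1)^2$ along every regular array.*

*Proof.* **Honesty.** Choose signs $\sigma_j$ with $\sigma_j\mu_j=|\mu_j|$, and put $Y=\sum_j\{|\mu_j|N_j-\sigma_jX_j(n_j)\}$. By Hoeffding's lemma, $\exp\{\nu Y-\nu^2N/(4L)\}$ is a supermartingale under any predictable sampling rule.

For $i\ge0$, let $N^{(i)}$ be the normalized value of the cost $e^{i/L}$. Put $\ell_i=L+\log\{(r+2)(i+1)(i+2)\}$, and apply Ville's inequality with $\nu=2\sqrt{L\ell_i/N^{(i)}}$. Except with probability $e^{-\ell_i}$, at all times with $e^{i/L}\le C<e^{(i+1)/L}$,
$$
Y\le\frac{\ell_i}\nu+\frac{\nu N}{4L}\le\sqrt{e^{1/L}\ell_iN/L}\le sN.
$$
The exceptional probabilities sum to $\delta/(r+2)$. Outside them, $\sum_j|\mu_j|N_j\le r\lambda$ at all times. The arithmetic–geometric mean inequality then gives $|\Pi(\mu)|\prod_jN_j\le\lambda^r$. Since $\lambda>0$, (7) implies $|P|\le g$.

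**The indices stay level.** Differentiation shows that $s(C)$ decreases. The function $\Gamma(C)=sN=h\sqrt{2C\beta(C)}/(2L)$ increases, so $\lambda=\{\sum_jM_j+\Gamma(C)\}/r$ never decreases.

A query raises the selected index by at most $d=2\Gamma(1)\max_jc_j$ and raises no other index. The selected index was at most $\lambda$. By induction, $\max_jJ_j\le\lambda+d$ at all times. Since $\lambda$ is the mean index, $\min_jJ_j\ge\lambda-(r-1)d$. Also $\lambda\ge\sqrt C\,\Gamma(1)/r$. Hence, on every path,

$$
|J_j/\lambda-1|\le\alpha:=\frac{2r^2\max_ic_i}{\sqrt C}.\tag{8}
$$

**What a long run implies.** Suppose $C^\tau>tT$, and consider the last step with $C\le tT$. There $C>tT-\max_jc_j$, so $\alpha\to0$ uniformly in $t\ge1$. Put $z_j=J_j/N_j=M_j/N_j+s$. The failure of (7), together with (8), gives

$$
z\ge s,\qquad\Pi(z)\ge(1-\alpha)^r.\tag{9}
$$

Realize the observations on independent infinite streams and set
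$$
W=\frac1L\sum_j\max_{1\le n\le tT}\frac{\{S_j(n)-nx_j\}^2}{2n}.
$$
The difference between $\max_{i\le n}|S_j(i)|$ and $n|x_j|$ is at most $\max_{i\le n}|S_j(i)-ix_j|$ in absolute value. Using this, then $N_j=J_j/z_j$ and (8), we obtain

$$
W\ge\sum_jN_j(z_j-s-|\mu_j|)^2\ge\frac{1-\alpha}{1+\alpha}\,N\,\Phi(z;|\mu|+s).\tag{10}
$$

**The tail exponent.** Fix $t$. By Lemma 2.1(1), $\beta(C)/L\to1$, so $s\sim u/\sqrt t$. Divide $z$, $|\mu|$ and $s$ by $1-\alpha$, and call the results $z'$, $\mu'$ and $s'$.

The number $(1-\alpha)u(\mu')$ solves $\Pi(|\mu|+\cdot)=(1-\alpha)^r$. Lemma 2.1(1) gives $\Pi(|\mu|+(1-\xi)u)\le1-\xi\gamma/r$ for each $\xi\in(0,1)$. Hence $u(\mu')\sim u(\mu)$, and $t'=u(\mu')^2/s'^2$ tends to $t$. These estimates are uniform over paths.

Now use (9), Theorem 3.1(1), the degree-two homogeneity of $\Phi$, and $s^2N\ge1$. Inequality (10) becomes
$$
W\ge\frac{1-\alpha}{1+\alpha}\,I(\mu',t').
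$$
For constant $\mu$, lower semicontinuity makes this at least $I(\mu,t)-o(1)$. If $r=2$ or $t<t_*$, Theorem 3.1(2) makes it at least $(\sqrt t-1)^2-o(1)$ along any regular array.

Because $\log\log T=o(L)$, Lemma A.2 gives the corresponding lower limits for $E_L$. The case $t=t_*$ follows by monotonicity in $t$. Theorem 4.3 supplies the upper limits once efficiency is proved.

**Expected cost.** Fix $\xi>0$. At the step considered above,
$$
\beta(C)/L\le1+o(1)+KL^{-1}\log(1+\log t).
$$
For large $L$ we therefore have $s\le ut^{-1/4}$, simultaneously for all $t\ge1+\xi$.

Put $a=\min_j|\mu_j|$ and $R=(a+u)/(a+s)$. By Lemma 2.1(1), $R$ exceeds one by at least a constant depending only on $\xi$, $\gamma$ and $r$. Since $\Pi(|\mu|+u)=1$, (9) gives $\prod_jz_j/(|\mu_j|+s)\ge(1-\alpha)^rR$. Some ticket therefore satisfies
$$
\zeta:=\frac{z_j}{|\mu_j|+s}\ge(1-\alpha)R^{1/r}\ge1+k.
$$
For this ticket,
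$$
z_j\ge\tfrac12(a+u)^{1/r}(a+s)^{1-1/r}\ge\tfrac12s\,t^{1/(4r)},\qquad J_j\ge\frac{sN}{2r}.
$$
The first inequality in (10) yields $W\ge J_jz_j(1-1/\zeta)^2\ge k\,t^{1/(4r)}$. By Lemma A.2,
$$
\mathbb P_\mu(C^\tau>tT)\le\{K\log(etT)\}^r\exp\{-kLt^{1/(4r)}/2\}.
$$
The integral over $t\ge1+\xi$ tends to zero, since $\log\log T=o(L)$. Hence $\limsup\mathbb E_\mu C^\tau/T\le1+\xi$. Let $\xi\downarrow0$. ∎

**Corollary 5.2 (The optimum with arbitrary outputs).** *Assume (2), $r\ge3$ and $t>t_r$. Among honest families that are efficient at cancellation arrays, the best tail exponent at the fully fair vector is exactly $I_r(t)$.*

*Proof.* For $t>t_r$, the minimum in (1) is attained at some $i<r$. Combine Theorems 4.3(1) and 5.1. ∎

Theorem 5.1(3) also shows that the $(1-\delta)$-quantile of the rule's cost is $(4+o(1))L/D$ along every regular array. By Theorem 4.3(3), no zero certifier has a smaller constant.

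**Comparison with equal spending.** The test (7) is valid under any sampling rule. Suppose we use it while always querying the ticket with the smallest $N_j$. At $\mu=0$, failure to stop by $N=t$ forces $\sum_jM_j\ge t-\sqrt t-o(1)$. Cauchy–Schwarz gives
$$
W\ge\Big(\sum_jM_j\Big)^2\Big/N\ge(\sqrt t-1)^2-o(1).
$$
Equal spending thus has exponent $(\sqrt t-1)^2$ at this vector. The loss beyond $t_r$ comes entirely from requiring efficiency at other parameters.

## 6. Trading expected cost for a lighter tail

Fix $0<\kappa\le1$ and modify the balancing rule as follows. Whenever it has read observations of total price $C$, extend each ticket's record to length at least $\lfloor\kappa C/(rc_j)\rfloor$. The balancing rule still reads each record in order, so its decisions are unchanged. The actual cost is at most $(1+\kappa)C$.

Let $U_j$ be the minimum, over the available nonempty prefixes of ticket $j$, of
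$$
\frac{|S_j(n)|}{\sqrt{c_j}\,h\,n}+s(c_jn).
$$
The *protected rule* returns zero when (7) holds or $\prod_jU_j\le1$. The honesty argument above, applied to one stream, shows that $|\mu_j|\le U_j$ at all times, except with probability $\delta/(r+2)$. The protected rule is therefore a zero certifier. It is $\kappa$-efficient at every regular array.

**Theorem 6.1 (The price of a lighter tail).** *Assume (2) and $r\ge3$. There are constants $k_r,K_r>0$, depending only on $r$, with the following properties. Fix $0<\kappa\le1$ and $t\ge4$, and put*
$$
\Psi=t^{r/(2r-2)}+\kappa^{1-2/r}t.
$$

1. *Every family of zero certifiers that is $\kappa$-efficient at all constant regular arrays has $\limsup E_L(0,t)\le K_r\Psi$. If $2t\le\kappa^{-(2r-2)/r}$, the same bound holds for every honest family that is $\kappa$-efficient at all constant cancellation arrays.*
2. *The protected rule has $\liminf E_L(0,t)\ge k_r\Psi$.*

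*Proof.* The constants written below depend only on $r$.

**A misleading parameter.** Put $s=(2t)^{-1/2}$, $Z=\min\{\kappa^{-1/r},s^{-1/(r-1)}\}$ and $p=Z^{-r}\in[\kappa,1]$. Let
$$
y=(Z^{1-r}-s,\ Z,\ldots,Z).
$$
Then $y\ge0$ and $\Pi(y)<1$. If $2t\le\kappa^{-(2r-2)/r}$, then $y_1=0$.

With $u=u(y)$, convexity gives $y_1+u=(Z+u)^{1-r}\ge Z^{1-r}-(r-1)pu$. Thus $u\ge s/(1+rp)$. By Markov's inequality, the event
$$
N^\tau\le(1+2p)(1+rp)^2s^{-2}
$$
has probability bounded away from zero under $y$.

Apply Lemma 4.1 to an alternative that raises only $y_1$, by slightly more than $s$. After removing probability $o(1)$, we also have $N_1^\tau\ge(1-p/4)s^{-2}>t$. On the remaining event, $N^\tau-N_1^\tau\le Kpt$, and so
$$
\sum_jN_j^\tau y_j^2\le Kt(Z^{2-2r}+pZ^2)\le KtZ^{2-r}\le K\Psi.
$$
Lemma A.1 transfers this event to $\mu=0$ and proves part 1.

**The protected rule.** Let $\mu=0$, and let $N_j$ count only the observations read by the balancing rule. If the actual normalized cost exceeds $t$, both tests failed at the last step with $N\le t/2$. Theorem 5.1 already gives exponent at least $I_r(t/2)\ge k\,t^{r/(2r-2)}$.

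For large $L$, that step has $N\ge t/3$, $\beta\le2L$ and $\alpha\le1/2$. Put $A=\max\{W,1\}$ and $m=\min_jN_j/N$. Applying (8) to the ticket with the least expenditure gives $\lambda\le6\sqrt{AmN}$. The ticket with the largest expenditure therefore has
$$
U_j\le r^2\lambda/N\le K\sqrt{Am/N}.
$$
A prefix with normalized expenditure $N'$ gives $U_j\le3\sqrt{A/N'}$. Every ticket has an available prefix with $N'\ge\max\{m,\kappa\}N/(2r)$. Hence
$$
1<\prod_jU_j\le K(A/t)^{r/2}\,m^{1/2}\max\{m,\kappa\}^{-(r-1)/2}\le K(A/t)^{r/2}\kappa^{-(r-2)/2}.
$$
Thus $A\ge k\kappa^{1-2/r}t$. If this bound exceeds one, it holds for $W$, and Lemma A.2 turns it into a tail exponent. Otherwise the second term of $\Psi$ is at most a constant multiple of the first. ∎

**Termination at other feasible parameters.** SSE also require finite expected cost at every strictly feasible parameter, including those where zero is inaccurate. The protected rule leaves risk $\delta/(r+2)$ unused. Spend it on their projected confidence rectangle (SSE, proof of Proposition 2.2). Every record grows linearly with cost, so the rectangle terminates with finite mean at each such parameter.

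This additional test can only shorten a run. With $\kappa=1/L$, the resulting auditor keeps the efficiency and the tail upper bounds of Theorem 5.1. Corollary 5.2 is therefore unchanged by the termination requirement.

## 7. Discussion and conclusions

The table collects the best exponents at the fully fair vector under (2).

| Class of honest families | Range | Best exponent |
|---|---|---|
| Zero certifiers | $r\ge2,\ t>1$ | $(\sqrt t-1)^2$ |
| Zero certifiers efficient at regular arrays | $r\ge2,\ t>1$ | $I_r(t)$ |
| Arbitrary outputs, efficient at cancellation | $r\ge3,\ t>t_r$ | $I_r(t)$ |
| Zero certifiers $\kappa$-efficient at regular arrays | $r\ge3,\ t\ge4,\ 0<\kappa\le1$ | Order $t^{r/(2r-2)}+\kappa^{1-2/r}t$ |
| Frozen pilot, efficient at cancellation | $r\ge2,\ t>1$ | $0$ |

The expected-cost theorem of SSE can thus be strengthened to a large-deviation guarantee, but a negligible frozen pilot cannot deliver it. With three or more tickets, exact efficiency also rules out an exponent that grows linearly in the budget.

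One range remains unresolved. With arbitrary outputs and either $r=2$ or $t\le t_r$, we place the optimum only between $I_r(t)$ and $\min_{i<r}H_i(t)$. For $r=2$ these bounds are $(\sqrt t-1)^2$ and $(t-1)^2/(t+1)$, and both are asymptotic to $t$. Exact exponents at fixed precision, where Bernoulli information is no longer quadratic, are also outside our results.

## Appendix A. Likelihood and maximal bounds

We include the auditor's randomization in the initial information. A capped experiment ends at return or just before a query that would exceed the cap. Whether the uncapped run exceeds the cap is known at that time.

**Lemma A.1 (Capped change of measure).** *Let $p$ be an array and $q=p+\sigma d$, where $d\in\mathbb R^r$ is fixed and $0<\sigma=\sigma_L\le1$. Suppose $hp_j\to0$ whenever $d_j\ne0$. Stop the experiment at a stopping time at which $\sigma^2N\le B$, with $B$ fixed, and put $Q=\sum_jN_j(q_j-p_j)^2$ there. For fixed $a\ge0$ and $\xi>0$, and all large $L$, every event $A\subseteq\{Q\le a\}$ of the stopped experiment satisfies*
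$$
\mathbb P_p(A)\le e^{L(a+\xi)}\,\mathbb P_q(A)+e^{-k\xi^2L},
$$
*where $k>0$ depends only on $d$ and $B$.*

*Proof.* Consider the log likelihood ratio of $p$ to $q$. Under $p$, a query to ticket $j$ adds an increment with conditional mean $(1+o(1))c_jh^2\sigma^2d_j^2/2$. For large $L$, its range has length at most $3\sqrt{c_j}\,h\sigma|d_j|$.

The compensator is therefore $(1+o(1))LQ$, and the squared ranges sum to at most $18LB\|d\|_\infty^2$. Hoeffding's supermartingale shows that the centered part exceeds $\xi L/2$ with probability at most $e^{-k\xi^2L}$. On the rest of $A$, the likelihood ratio is at most $e^{L(a+\xi)}$. Integrate it under $q$. ∎

**Lemma A.2 (Maximal deviations of independent streams).** *For $0<p<1$ there is $K_p$ such that, for all means, all $n_*\ge1$ and all $w>0$,*
$$
\mathbb P\Big(\sum_j\max_{1\le n\le n_*}\frac{\{S_j(n)-nx_j\}^2}{2n}\ge w\Big)\le\{K_p\log(en_*)\}^re^{-pw}.
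$$

*Proof.* Call the $j$th maximum $Y_j$ and put $R=p^{-1/2}$. Apply the maximal Hoeffding inequality on each block $R^i\le n<R^{i+1}$. This gives
$$
\mathbb P(Y_j>y)\le2(1+\log_Rn_*)e^{-y/R}.
$$
Since $p<1/R$, integrating the tail gives $\mathbb Ee^{pY_j}\le K_p\log(en_*)$. The variables $Y_j$ are independent, so Markov's inequality completes the proof. ∎
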